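# Optimal Correlation Clustering Cost Estimation in Shuffled Node-Arrival Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Datasets are often shuffled before they are read, but the known bounds for estimating correlation clustering cost in node-arrival streams concern the worst order. For $n$ nodes and additive error $\Delta$, that order requires space about $\min\{n,n^2/\Delta\}$ in one pass and $n/\sqrt\Delta$ in any constant number of passes. We determine the tradeoff for one pass in uniformly random order. For constant $0<\epsilon<1$, our algorithm CHANCE gives a $(3+\epsilon,\Delta)$-approximation on every graph using $O(1+n/\Delta)$ words. In particular, a constant number of stored nodes achieves additive error $n$. We also prove that every approximation factor requires $\Omega(\frac n\Delta\log\frac n\Delta)$ bits.

## 1 INTRODUCTION

An instance of Correlation Clustering (Bansal et al., 2004) is a set $V$ of $n$ nodes with a symmetric similarity relation $\sim$. A partition of $V$ has one *disagreement* for each similar pair it separates and each dissimilar pair it joins. The least number of disagreements, OPT, measures how far $\sim$ is from being transitive. A $(c,\Delta)$*-approximation* is a number between $\mathrm{OPT}$ and $c\,\mathrm{OPT}+\Delta$.

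In the node-arrival model of Liu et al. (2026), the stream lists the nodes, and similarity can be evaluated only between nodes in memory. The length $n$ is known. A word holds a node, a counter, or a real number such as a random priority.

Anonymous (2027) determined how space depends on $\Delta$ in this model, giving the one-pass algorithm ONCE, the two-pass algorithm TWICE, and lower bounds for both. The arrival order matters throughout that work. TWICE classifies disagreements by the order in which their nodes appear, and the lower bounds rely on large groups of identical nodes arriving together.

We ask how much of the tradeoff is due to the order. Suppose that the graph is arbitrary but its nodes are uniformly shuffled. Can the shuffle replace the second pass? Can it do more?

**Table 1:** Tradeoffs for fixed $\epsilon$ and any $c\ge1$. The worst-order rows are from Anonymous (2027).

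| Result | Order | Passes | Approximation | Space |
|---|---|---|---|---|
| ONCE | worst | 1 | $(3+\epsilon,\Delta)$ | $O(\min\{n,n^2/\Delta\})$ words |
| Lower bound | worst | 1 | $(c,\Delta)$ | $\Omega(\min\{n,n^2/\Delta\})$ bits |
| TWICE | worst | 2 | $(5+\epsilon,\Delta)$ | $\widetilde O(n/\sqrt\Delta)$ words |
| Lower bound | worst | $p$ | $(c,\Delta)$ | $\Omega(n/(p\sqrt\Delta))$ bits |
| CHANCE (Theorem 2.1) | random | 1 | $(3+\epsilon,\Delta)$ | $O(1+n/\Delta)$ words |
| Theorem 4.1 | random | 1 | $(c,\Delta)$ | $\Omega(\frac n\Delta\log\frac n\Delta)$ bits |

### 1.1 OUR CONTRIBUTIONS

**Upper bound.** CHANCE gives the guarantee of ONCE in $O(1+n/\Delta)$ words (Theorem 2.1). At $\Delta=n$, the space is about $n$ for one worst-order pass, about $\sqrt n$ for constantly many, and constant for one shuffled pass. For $\Delta\le n$ and $O(\log n)$-bit words, a worst-order algorithm needs $\Omega(\sqrt\Delta/\log n)$ passes to match this space.

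**Lower bound.** One shuffled pass requires $\Omega(\frac n\Delta\log\frac n\Delta)$ bits (Theorem 4.1). For $\Delta\le n^{1-\Omega(1)}$, this is $\Omega(n/\Delta)$ words of $\Theta(\log n)$ bits, so no logarithmic gap remains.

**Dependence on $\epsilon$.** The constant in Theorem 2.1 is a tower of exponentials in $1/\epsilon$ of bounded height, and we make no practical claim for it. A much simpler variant has ratio $6+\epsilon$ and additive error $\mathrm{poly}(1/\epsilon)\,n$, and uses $\mathrm{poly}(1/\epsilon)$ words (Theorem 3.1).

**Ideas behind CHANCE.** A sample of $k$ nodes contains about $k^2$ pairs, but a window of $k$ nodes sliding over a shuffled stream sees about $nk$. The difficulty is to judge that many pairs without keeping them. We hold a similar pair only until we catch another node similar to one of the two. Dense regions produce many pairs but release them quickly, so on every graph we hold $O(k)$ pairs on average.

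If the new node is similar to exactly one of the two, we have found a violation of transitivity. We then use the next stretch of the stream to test whether a variant of PIVOT would pay for it. The time we waited sets the scale of this test, so we never estimate a degree.

### 1.2 RELATED WORK

The closest works are Anonymous (2027) and Liu et al. (2026). Section 2.5 adapts the reference partition and center sampling of the former. Liu & Zhang (2026) study other statistics in the same worst-order model, and Assadi et al. (2023) estimate OPT from edge streams.

Our analysis of PIVOT starts from the triangle packing of Ailon et al. (2008). We pay for additional singletons by the charging idea of Chakrabarty & Makarychev (2023). Dalirrooyfard et al. (2024) give a different local truncation of PIVOT, and local simulation of random greedy algorithms goes back to Nguyen & Onak (2008). Our sampling weight for a similar pair is the correlation metric of Davies et al. (2023).

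Local algorithms have been simulated in random-order *edge* streams (Monemizadeh et al., 2017; Peng & Sohler, 2018; Kallaugher et al., 2022), where random timestamps are a standard device. Here edges are not given, degrees are unbounded, and the error must scale with OPT. Our lower bound is a reduction from the streaming switching problem (Jaeger & Tessaro, 2019; Dinur, 2020; Shahaf et al., 2020).

**Notation.** We take $u\sim u$. Let $N[U]$ be the set of nodes similar to some node of $U$, and let $m(U)=|N[U]|$. We omit braces, as in $m(u,v)$. The optimal cost of the subgraph induced by $U$ is $\mathrm{OPT}(U)$, which is monotone in $U$. A *bad triangle* is a set of three nodes with exactly two similar pairs, and its *center* is the node in both pairs. The letter $T$ always denotes a bad triangle. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$.

## 2 A ONE-PASS ALGORITHM

This section describes CHANCE (**C**atch-and-**H**old **A**lgorithm for **N**ode-arrival **C**ost **E**stimation). The lemmas are proved in Appendix B.

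**Theorem 2.1.** *Let $0<\epsilon<1$ and $\Delta\ge1$. There is a one-pass algorithm using $O_\epsilon(1+n/\Delta)$ words that, on every graph, outputs a $(3+\epsilon,\Delta)$-approximation with probability at least $0.99$ over its coins and a uniformly random arrival order.*

Throughout, $\alpha$ is a sufficiently small constant multiple of $\epsilon^2$.

### 2.1 SEEDS

**Definition 2.2 (Seed).** *A* seed *is an ordered triple $\omega=(u,v,w)$ of distinct nodes such that $u\sim v$ and $w$ is similar to exactly one of $u,v$. Its weight is $1/m_\omega$, where $m_\omega=m(u,v)$. The total weight of all seeds is $\Sigma$.*

Each bad triangle carries four seeds.

**Lemma 2.3.** *The seeds containing two given nodes have total weight at most $6$. Moreover, $\mathrm{OPT}\le\Sigma\le6\,\mathrm{OPT}$ and $\sum_T1/m(T)\le\frac32\mathrm{OPT}$.*

An error of $\alpha/m(T)$ on every bad triangle therefore costs only $O(\alpha)\mathrm{OPT}$.

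### 2.2 PIVOT WITH MARKS AND RESETS

We run PIVOT in continuous time, with two extra rules that limit its dependence on the past.

**Definition 2.4.** *Each node* rings *at the times of an independent rate-one Poisson process. Each ring is* marked *independently with probability $\alpha$. Independently,* resets *occur as a Poisson process of intensity $\alpha\,dt/t$ on $(0,\infty)$. Let $B_t$ be the set of nodes $v$ such that no node of $N[v]$ rings before time $t$. All nodes start alive.*

- *When an alive node $w$ rings, it is a pivot: the alive nodes of $N[w]$ form a cluster and die.*
- *When a dead node $w$ makes a marked ring, the alive nodes of $N[w]$ die as singletons.*
- *At a reset at time $t$, the alive nodes outside $B_t$ die as singletons.*

*Let $A_t$ be the set of nodes alive just before $t$, and put*
$$Y(t)=\sum_T\int_0^t\Pr[T\subseteq A_s]\,ds,\qquad F(t)=\mathbb E\,\mathrm{OPT}(A_t).$$

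**Lemma 2.5.** *For every $t$, we have $Y(t)+F(t)\le\mathrm{OPT}\le\frac{3}{1-2\alpha}Y(t)+F(t)$.*

With $\alpha=0$, the process is ordinary PIVOT. Let $Y_0(U)$ be its value of $Y(\infty)$ on the subgraph induced by $U$. The lemma then gives the bound of Ailon et al. (2008):
$$Y_0(U)\le\mathrm{OPT}(U)\le3Y_0(U).\tag{1}$$

We will estimate $Y$ up to a small time $\theta$, and then run ordinary PIVOT on $B_\theta$. For a random $\theta$, a single sample of $B_\theta$ accounts for the remaining cost.

**Lemma 2.6.** *Fix $t_*>0$, and let $\theta=t_*(\alpha/2)^i$ for $i$ uniform in $\{1,\dots,\lceil1/\alpha\rceil\}$. Then $\mathbb E|\mathrm{OPT}(B_\theta)-F(\theta)|\le2\alpha\,\mathrm{OPT}$.*

### 2.3 A CONSTANT-SIZE SURVIVAL TEST

Suppose that the last reset before $t$ is at $r$. The following procedure tests whether $T\subseteq A_t$.

**Definition 2.7.** *$\mathrm{TRACE}_K(T,r,t)$ grows a forest with roots $(z,t)$ for $z\in T$. It reads the rings $(w,s)$ with $s<t$ in decreasing order of $s$.*

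- *If $s>r$, it adds the ring, with its mark, as a child of every existing vertex $(z,s')$ that has $z\sim w$, depth less than $K$, and fewer than $K$ children.*
- *If $s<r$, it flags every vertex $(z,s')$ with $z\sim w$.*

*A vertex is* live *if it is unflagged and has neither a marked child nor a live child. The test accepts if all three roots are live.*

The forest has at most $3K^{K+1}$ vertices, and the test accepts only if $T\subseteq B_r$.

To analyze the truncation, sweep $s$ from $t$ down to $r$, starting with $U=T$. Call a ring $(w,s)$ *relevant* if $w\in N[U]$ when the sweep reaches it. In that case, add $w$ to $U$ if $w\in B_r$. We call $(T,r,t)$ *large* if $T\subseteq B_r$ and either there are at least $K$ relevant rings or the final set has $r\,m(U)\ge K$.

**Lemma 2.8.** *Unless $(T,r,t)$ is large, the test accepts exactly when $T\subseteq A_t$. With $x=r\,m(T)$,*
$$\Pr[(T,r,t)\text{ is large}]\le\frac{2e^{t/r}}K\,xe^{-x}.$$

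### 2.4 ESTIMATING EARLY DISAGREEMENTS

Set $W=\alpha^{-2/\alpha}$, $\beta=\int_1^W\alpha\lambda^{-\alpha}d\lambda$, and $K=\lceil2\beta e^W/\alpha\rceil$. For now, suppose that each probe has its own Poisson clocks.

**Definition 2.9 (Probe).** *The probe of an ordered pair $(u,v)$ of distinct similar nodes has three steps.*

1. *Wait for the first ring in $N[u,v]$, say by $w$ at time $r$. Reject if there is none by time $\theta$, or if $(u,v,w)$ is not a seed.*
2. *Draw $\lambda\in[1,W]$ with density $\alpha\lambda^{-\alpha}/\beta$, and let $t=\lambda r$. Reject if $t>\theta$.*
3. *Run $\mathrm{TRACE}_K(\{u,v,w\},r,t)$ over the next $t$ time units and return its answer. A ring occurring $y$ units into this step is presented with time $t-y$ and marked with probability $\alpha$. Rings of $N[u,v]$ with presented time below $r$ are withheld.*

**Lemma 2.10.** *If $p_{uv}$ is the acceptance probability of this probe, then $\big|\frac\beta4\sum_{(u,v)}p_{uv}-Y(\theta)\big|\le3\alpha\,\mathrm{OPT}$.*

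**Clocks from the stream.** Assign to the successive arrivals the order statistics of $n$ uniform points in $[0,1]$. These can be generated online in $O(1)$ words. Because the stream is shuffled, the resulting arrival times $\tau_v$ are independent and uniform.

A probe *watches* a node when a ring of that node would end step 1, add a vertex, or add a flag. It responds to at most $K_1=1+6K^{K+1}$ rings, and it *holds* $u$, $v$ and the nodes that made these rings. Set
$$\sigma=\frac{\alpha^3}{\beta^6(2K_1+6)},\qquad t_*=\frac{\alpha\sigma}2,$$
and choose $\theta$ as in Lemma 2.6.

A probe launched at stream time $\ell$ reads stream time $\tau$ as probe time $\sigma(\tau-\ell)$. Each node is *visible* to it independently with probability $\sigma$. If a visible node $z$ arrives while watched, the probe *catches* it with probability $e^{-h}$, where $h$ is the total probe time for which $z$ has been watched. The probe computes $h$ from its held nodes and its history. A catch counts as a ring, and held nodes ring by privately simulated clocks. Different probes use independent coins.

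**Launching probes.** Let $0<\delta\le\alpha/2$. For a similar pair with $0<\tau_v-\tau_u\le\delta$, we launch the probe of $(u,v)$ at time $\ell=2\tau_v-\tau_u$, provided that $\ell\in[\alpha,1-\alpha]$. The delay spreads out the probes that share a node. A buffer of the nodes from the last $2\delta$ time units suffices to find all launches. If $Z$ probes accept, we set
$$\widehat Y_{\rm early}=\frac{\beta Z}{4\delta(1-2\alpha)}.$$

**Lemma 2.11.** *For every value of $\theta$,*
$$\mathbb E|\widehat Y_{\rm early}-Y(\theta)|\le O(\sqrt\alpha)\,\mathrm{OPT}+O_\alpha\big(\sqrt{\mathrm{OPT}/\delta}\big).$$

For a worst-case space bound, we limit both the buffer and the set of running probes to $L(1+\delta n)$ entries. Any new entry that does not fit is discarded.

**Lemma 2.12.** *There is $L=O_\alpha(1)$, with $L\ge200$, for which these limits change $\widehat Y_{\rm early}$ by at most $\alpha\,\mathrm{OPT}$ in expected absolute value.*

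### 2.5 ESTIMATING LATE DISAGREEMENTS

For the remaining cost, the stream itself supplies the priorities. The values $\kappa(v)=-\ln\tau_v$ are independent exponentials, and we regard them as the first rings of the nodes. They arrive in decreasing order, as TRACE requires. Let $R=\{v:\kappa(v)<\theta\}$ and $B=V\setminus N[R]$, so that $B$ is a sample of $B_\theta$. The set $R$ is the end of the stream and is never stored as a whole.

Choose $\Lambda$, $K'$ and $D$, in this order, with
$$e^{-3(\Lambda-\theta)}\le\alpha\theta/2,\qquad 2e^{\Lambda/\theta}/K'\le\alpha\theta/2,\qquad D=\lceil K'/\theta\rceil.$$
All three can be taken to be $O_\alpha(1)$.

Sample each node $c$ as a center with probability $\delta$, and keep the first $D$ neighbors that arrive after it. Whenever a newly kept neighbor $v$ with $\kappa(v)>\theta$ is dissimilar to an earlier kept neighbor $u$, start $\mathrm{TRACE}_{K'}(\{c,u,v\},\theta,\kappa(v))$. Present each later node $z$ to this test as an unmarked ring at time $\kappa(z)$. Let $\widehat Y_{\rm late}$ be the number of accepting tests divided by $\delta$.

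**Lemma 2.13.** $\mathbb E|\widehat Y_{\rm late}-Y_0(B)|\le3\alpha\,\mathrm{OPT}+O_\alpha\big(\sqrt{\mathrm{OPT}/\delta}\big)$.

### 2.6 STREAMING IMPLEMENTATION

The constants $C=O_\alpha(1)$ and $\rho=O(\sqrt\alpha)$ are fixed in the proof below.

> **Algorithm 1** CHANCE$(\epsilon,\Delta)$
>
> Set $\delta\leftarrow C/\Delta$. If $\delta>\alpha/2$, store the stream and return OPT. Otherwise draw $\theta$.
>
> **During the pass**
> - Maintain the buffer and run the probes, within the limits of Lemma 2.12.
> - Sample centers and run their tests. Abort if there are more than $L(1+\delta n)$ centers.
>
> **Postprocessing**
> - Set $\widehat Y\leftarrow\widehat Y_{\rm early}+\widehat Y_{\rm late}$.
> - Return $3(\widehat Y+\rho\Delta)/(1-2\alpha-3\rho)$.

*Proof of Theorem 2.1.* If $\delta>\alpha/2$, then $n=O_\alpha(n/\Delta)$ and we may store the stream. Otherwise, each probe and center uses $O_\alpha(1)$ words, which gives the space bound. By Markov's inequality, the algorithm aborts with probability at most $0.005$.

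Ignore aborts, and let
$$\mathrm{err}=|\widehat Y_{\rm early}-Y(\theta)|+|\widehat Y_{\rm late}-Y_0(B)|+|\mathrm{OPT}(B)-F(\theta)|.$$
Lemma 2.5 and (1) give
$$\widehat Y\le\mathrm{OPT}+\mathrm{err},\qquad(1-2\alpha)\mathrm{OPT}\le3\widehat Y+3\,\mathrm{err}.$$
For large enough $C$, Lemmas 2.6 and 2.11–2.13 give $\mathbb E\,\mathrm{err}\le c_1\sqrt\alpha\,(\mathrm{OPT}+\Delta)$ with $c_1$ absolute. Take $\rho=200c_1\sqrt\alpha$. With probability at least $0.995$, we have $\mathrm{err}\le\rho(\mathrm{OPT}+\Delta)$. The output is then at least OPT and at most
$$\frac{3(1+\rho)\mathrm{OPT}+6\rho\Delta}{1-2\alpha-3\rho}\le(3+\epsilon)\mathrm{OPT}+\Delta.\qquad\square$$

## 3 A LIGHTWEIGHT VARIANT

The large constants come from simulating PIVOT. Step 1 of the probe already estimates $\Sigma$, while holding just two nodes. Lemma 2.3 then yields the following result, proved in Appendix B.9.

**Theorem 3.1.** *For $0<\epsilon<1$ there is $C=\mathrm{poly}(1/\epsilon)$ such that one random-order pass and $C$ words give a $(6+\epsilon,Cn)$-approximation with probability at least $0.99$.*

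## 4 LOWER BOUND

**Theorem 4.1 (Random-order space lower bound).** *There is a constant $c_0>0$ such that the following holds for all $c\ge1$ and $1\le\Delta\le c_0n$. A one-pass algorithm that outputs a $(c,\Delta)$-approximation with probability at least $2/3$ on random-order streams needs $\Omega(\frac n\Delta\log\frac n\Delta)$ bits.*

In the hard instance, each node has one of two colors and a value in $[M]$. Two nodes are similar if they share a color or a value. Distinct values give two disjoint cliques, while repeated values create edges between them. The algorithm must therefore distinguish sampling with replacement from sampling without it. The proof is in Appendix B.10.

## A MATH TOOLS

**Lemma A.1 (Mecke formula).** *For a Poisson process $\Pi$ of intensity $\nu$ and measurable $g\ge0$, $\mathbb E\sum_{x\in\Pi}g(x,\Pi)=\int\mathbb E\,g(x,\Pi\cup\{x\})\,d\nu(x)$.*

**Lemma A.2 (Efron–Stein).** *If $Z$ is a function of independent variables, and $Z_i$ is a function of all but the $i$th, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.*

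**Lemma A.3 (Divergences).** *For distributions $\mu,\nu$ on a finite set, $2\,\mathrm{TV}(\mu,\nu)^2\le\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)$. For $g\ge0$, $\mathbb E_\mu\ln g\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu g$.*

**Lemma A.4 (Maclaurin).** *If $y_1,\dots,y_M\ge0$ have mean $1$ and $A$ is a uniform $j$-subset of $[M]$, then $\mathbb E\prod_{x\in A}y_x\le1$.*

## B DELAYED PROOFS

### B.1 Proof of Lemma 2.3

Two given nodes can occupy two positions of a seed in six ways. If they are $u,v$, then $w$ has at most $m(u,v)$ choices. If they are $u,w$, then $v$ has at most $m(u)$ choices, each of weight at most $1/m(u)$. The case $v,w$ is symmetric. Each of the six ways thus contributes at most $1$.

Every bad triangle contains a disagreement of an optimal clustering, so $\Sigma\le6\,\mathrm{OPT}$. Each of the four seeds on $T$ has weight at least $1/m(T)$, so $\sum_T1/m(T)\le\Sigma/4$.

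For $\mathrm{OPT}\le\Sigma$, we use the clustering of Behnezhad et al. (2023). Order the nodes randomly and let $\eta(u)$ be the first node of $N[u]$. A node $u$ joins $\eta(u)$ if $\eta(\eta(u))=\eta(u)$, and is otherwise a singleton. There are three kinds of disagreement.

- *Similar pairs with $\eta(u)\ne\eta(v)$.* A pair is of this kind with probability $|N[u]\triangle N[v]|/m(u,v)$. The total is $\Sigma/2$.
- *Dissimilar pairs in one cluster.* Such a pair forms a bad triangle $T$ whose center is first in $N[T]$. The expected number is at most $\sum_T1/m(T)\le\Sigma/4$.
- *Similar pairs with $\eta(u)=\eta(v)=w\ne\eta(w)$.* For a given common neighbor $w$, this has probability
$$\frac1{m(u,v)}-\frac1{m(u,v,w)}\le\frac{|N[w]\setminus N[u]|}{m(u)\,m(u,w)}.$$
Summing over $v\in N[u]$ and then over ordered similar pairs $(u,w)$ gives at most $\Sigma/2$. This counts each pair twice.

The expected cost is therefore at most $\Sigma$. $\square$

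### B.2 Proof of Lemma 2.5

Let $E^*$ be the disagreements of an optimal clustering, and fix $e\in E^*$. If $e\cup\{w\}$ is an alive bad triangle and $w$ rings, then an endpoint of $e$ dies. This happens at most once, so
$$\sum_{T\supseteq e}\int_0^t\Pr[T\subseteq A_s]\,ds\le\Pr[e\not\subseteq A_t].$$
Every bad triangle contains some $e\in E^*$, and at least $\mathrm{OPT}(A_t)$ pairs of $E^*$ lie inside $A_t$. Summing over $e$ gives $Y(t)\le\mathrm{OPT}-F(t)$.

For the other inequality, let $\Gamma$ be the expected number of disagreements of the process that have an endpoint dead before $t$. Clustering $A_t$ optimally shows that $\mathrm{OPT}\le\Gamma+F(t)$. Charge each disagreement to the first death among its endpoints. A pivot is charged once for each alive bad triangle containing it, so pivots account for $3Y(t)$.

For $v\in A_s$, let $a_s(v)$ and $b_s(v)$ count its alive and dead neighbors, excluding $v$. Set both to zero for dead $v$. Define
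$$S=\int_0^t\sum_v\mathbb E[a_s(v)b_s(v)]\,ds.$$
An alive node $v$ joins a pivot's cluster at rate $a_s(v)+1$. When it does, its $b_s(v)$ pairs with dead neighbors are disagreements, and no pair is counted twice in this way. Hence $S\le\Gamma$.

Marked rings make $v$ a singleton at rate $\alpha b_s(v)$, at a cost of at most $a_s(v)$. They account for at most $\alpha S$.

Call a ring before time $s$ *idle* if it is unmarked, its node was already dead, and no reset lies between it and $s$. Removing an idle ring does not change $A_s$. If $v\in A_s\setminus B_s$, then some dead neighbor of $v$ made an idle ring. Lemma A.1 therefore gives
$$\mathbb E\big[a_s(v)\mathbf 1\{v\notin B_s\}\big]\le s\,\mathbb E[a_s(v)b_s(v)].$$
Resets occur at rate $\alpha/s$, so they also account for at most $\alpha S$. In total, $\Gamma\le3Y(t)+2\alpha\Gamma$. $\square$

### B.3 Proof of Lemma 2.6

The function $f(t)=\mathbb E\,\mathrm{OPT}(B_t)$ is nonincreasing, with values in $[0,\mathrm{OPT}]$. We have $B_t\subseteq A_t$. Also, no node similar to a node of $A_t$ makes a marked ring before $t$. Marked rings have rate $\alpha$, so $f(t)\le F(t)\le f(\alpha t)$.

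If $B,B'$ are independent copies of $B_t$, then $B\cap B'$ is distributed as $B_{2t}$. Jensen's inequality and monotonicity give
$$\mathbb E|\mathrm{OPT}(B)-f(t)|\le\mathbb E|\mathrm{OPT}(B)-\mathrm{OPT}(B')|\le2\big(f(t)-f(2t)\big).$$
Thus $\mathbb E|\mathrm{OPT}(B_t)-F(t)|\le2(f(\alpha t)-f(2t))$. Over the possible values of $\theta$, these bounds telescope to at most $2\,\mathrm{OPT}$. $\square$

### B.4 Proof of Lemma 2.8

**Correctness.** Just after the reset, the alive set is $B_r$. Hence, for $r<s\le t$, a node $z$ is in $A_s$ exactly when $z\in B_r$ and every ring of $N[z]$ during $(r,s)$ is unmarked and made by a dead node.

If $T\not\subseteq B_r$, the test correctly rejects. Otherwise, assume that the triple is not large. Consider a vertex $(z,s)$ such that neither it nor any ancestor is flagged. By induction from the root, $z\in U$ once the sweep passes $s$. All non-root vertices on the path to $(z,s)$ are therefore relevant, and so are all rings of $N[z]$ during $(r,s)$.

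There are fewer than $K$ relevant rings, so neither size limit applies at this vertex. Its children are exactly the rings of $N[z]$ during $(r,s)$. The node of a flagged child is outside $B_r$ and hence dead. Induction from the leaves now shows that $(z,s)$ is live exactly when $z\in A_s$.

**Probability.** Condition on $T\subseteq B_r$, which has probability $e^{-x}$. Let $U_s$ be the set, and $k_s$ the number of relevant rings, when the sweep reaches $s$.

First fix the rings after $r$. At each relevant ring, decide whether its node $w$ is in $B_r$ as follows. If no ring in $N[w]\times[0,r)$ is yet known, scan the uninspected part of this region, stopping at the first ring found. Given the earlier scans, the newly inspected measure is dominated by an exponential variable of mean $1$. All of $(N[U_s]\setminus N[T])\times[0,r)$ has been inspected when the sweep reaches $s$, so
$$r\,\mathbb E\,m(U_s)\le x+\mathbb E\,k_s.$$

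Next fix the rings before $r$ instead. As $s$ decreases, relevant rings appear at rate $m(U_s)$, so $\mathbb E\,k_s=\int_s^t\mathbb E\,m(U_y)\,dy$. The function $g(s)=x+\mathbb E\,k_s$ thus satisfies $g(s)\le x+\frac1r\int_s^tg(y)\,dy$. Grönwall's inequality gives $g(r)\le xe^{t/r}$. Both $k_r$ and $r\,m(U_r)$ have expectation at most $g(r)$, and Markov's inequality finishes the proof. $\square$

### B.5 Proof of Lemma 2.10

The last reset before $t$ has density $\alpha r^{\alpha-1}t^{-\alpha}$ on $(0,t)$. Let $P_T(r,t)$ be the probability that $T\subseteq A_t$, given that this reset is at $r$. Substituting $t=\lambda r$ gives
$$Y(\theta)=\sum_T\int_1^\infty\alpha\lambda^{-\alpha}\int_0^{\theta/\lambda}P_T(r,\lambda r)\,dr\,d\lambda.\tag{2}$$
A marked ring in $N[T]$ kills a node of $T$ if all three are alive, so $P_T(r,t)\le e^{-\alpha t\,m(T)}$. The range $\lambda>W$ therefore contributes at most $W^{-\alpha}/(\alpha\,m(T))=\alpha/m(T)$ for each $T$.

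Step 1 of the probe produces a given seed at time $r$ with density $e^{-r\,m(u,v)}$. This equals the probability that $N[u,v]$ has no ring before $r$. Step 3 runs TRACE conditioned on that event, and TRACE never accepts outside it. The product of this density and the acceptance probability in step 3 is thus the unconditional acceptance probability of TRACE.

Each triangle carries four seeds. It follows that $\frac\beta4\sum p_{uv}$ equals (2), restricted to $\lambda\le W$, with $P_T$ replaced by the acceptance probability of TRACE. By Lemma 2.8, this replacement changes the term of $T$ by at most
$$\beta\cdot\frac{2e^W}K\int_0^\infty r\,m(T)e^{-r\,m(T)}dr\le\frac\alpha{m(T)}.$$
Sum both errors using Lemma 2.3. $\square$

### B.6 Proof of Lemma 2.11

**Each probe is simulated exactly.** Fix $\tau_u,\tau_v$ for which the probe is launched. It lasts at most $2\theta/\sigma\le\alpha$ units of stream time, so it finishes within the stream.

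Fix a possible history of the probe, which determines when each node is watched. Any node other than $u,v$ is visible and arrives in a given stretch $dh$ of probe time with probability $\sigma\cdot dh/\sigma=dh$. It is therefore first caught after watched time $h$ with density $e^{-h}$, and it escapes a watch of total length $h$ with probability $e^{-h}$. These are the values for a Poisson clock. Nodes are independent, so the history has the same likelihood as in Definition 2.9.

The map $(\tau_u,\tau_v)\mapsto(\ell,\tau_v-\tau_u)$ preserves area, so the launch probability is $\delta(1-2\alpha)$. Hence $\mathbb E\widehat Y_{\rm early}=\frac\beta4\sum p_{uv}$, and $\mathbb EZ\le\delta\Sigma$.

We also record a tail bound. Condition on the arrival times and coins of at most six nodes, including $u,v$. Since $\theta\le1/10$, for $r\le\theta$ we have
$$\Pr[\text{step 1 lasts at least }r]\le e^{-r(m(u,v)-6)}\le2e^{-r\,m(u,v)}.\tag{3}$$

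**One seed.** Write $Z=\sum_\omega X_\omega$, where $X_{(u,v,w)}$ indicates that the probe of $(u,v)$ is launched, catches $w$ in step 1, and accepts. This requires the event $E_\omega$ that the probe is launched, $w$ is visible to it, and $r=\sigma(\tau_w-\ell)$ lies in $(0,\theta]$.

The measure $\Pr[E_\omega,\,r\in dr]$ has density $\delta(1-2\alpha)$. From $\ell=2\tau_v-\tau_u$ and $0<\tau_v-\tau_u\le\delta$, its conditional density is

- at most $\delta$, given any one of $\tau_u,\tau_v,\tau_w$;
- at most $1$, given any two of them.

In each case, the visibility probability $\sigma$ cancels the change of time scale.

Given $E_\omega$ and all three times, the probability that $X_\omega=1$ is a function $\phi_\omega(r)$ of $r$ alone, because the other arrival times are uniform. Thus $\mathbb EX_\omega=\delta(1-2\alpha)\int_0^\theta\phi_\omega$.

**Two seeds.** Let $\omega,\omega'$ belong to different probes, and let $Q$ be their set of nodes. Condition on $E_\omega$, $E_{\omega'}$ and the arrival times of $Q$. With $\xi=(2K_1+6)\sigma$, we claim that
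$$\Pr[X_\omega=X_{\omega'}=1]\le\phi_\omega(r)\phi_{\omega'}(r')+\xi.\tag{4}$$

Rerun the first probe with fresh arrival times for $Q\setminus\omega$. Rerun the second with fresh times for $Q\setminus\omega'$ and for the set $V_1$ of nodes outside $Q$ that are visible to the first. Keep all coins unchanged. The two reruns are independent, and they catch their seeds and accept with probabilities $\phi_\omega(r)$ and $\phi_{\omega'}(r')$.

A run and its rerun agree unless one of them catches a node whose time was redrawn. For redrawn nodes in $Q$, visibility bounds the total probability by $6\sigma$. The second run and its rerun are each independent of $V_1$, and each catches at most $K_1$ nodes. Each therefore catches a node of $V_1$ with probability at most $K_1\sigma$. This proves (4).

By (3), the left side of (4) is also at most $2e^{-rm_\omega}$ and at most $2e^{-r'm_{\omega'}}$. Taking the geometric mean of the three bounds on its excess over $\phi_\omega\phi_{\omega'}$, we may replace $\xi$ in (4) by
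$$(4\xi)^{1/3}e^{-(rm_\omega+r'm_{\omega'})/3}.$$

**The variance.** Distinct seeds of one probe are mutually exclusive. We group the remaining pairs by the number of shared nodes.

*At most one shared node.* Given the time of the shared node, if any, $(E_\omega,r)$ and $(E_{\omega'},r')$ are independent. Their joint density is at most $\delta^2$, so
$$\mathbb E[X_\omega X_{\omega'}]\le\frac{\mathbb EX_\omega\,\mathbb EX_{\omega'}}{(1-2\alpha)^2}+\frac{9(4\xi)^{1/3}\delta^2}{m_\omega m_{\omega'}}.$$

*Two shared nodes.* The joint density is at most $\delta$. By (3), the conditional probability that both indicators are $1$ is at most $2e^{-(rm_\omega+r'm_{\omega'})/2}$. Hence $\mathbb E[X_\omega X_{\omega'}]\le8\delta/(m_\omega m_{\omega'})$. For fixed $\omega$, these seeds $\omega'$ have total weight at most $18$ by Lemma 2.3. The sum is at most $144\,\delta\Sigma$.

*Three shared nodes.* These terms, including the diagonal, sum to at most $4\,\mathbb EZ$.

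Altogether,
$$\mathrm{Var}\,Z\le O(\alpha)(\mathbb EZ)^2+O(\xi^{1/3})\,\delta^2\Sigma^2+O(\delta\Sigma).\tag{5}$$
We have $\beta^2\xi^{1/3}=\alpha$, and $\mathbb E\widehat Y_{\rm early}\le2\,\mathrm{OPT}$ by Lemmas 2.5 and 2.10. Thus
$$\mathrm{Var}\,\widehat Y_{\rm early}\le O(\alpha)\mathrm{OPT}^2+O(\beta^2\,\mathrm{OPT}/\delta).$$
Lemma 2.10 bounds the bias. $\square$

### B.7 Proof of Lemma 2.12

Run the algorithm with and without the limits, using the same coins. The limited buffer and probe set are subsets of the unlimited ones. The probe of $(u,v)$ is lost only if the unlimited buffer is at capacity at $\tau_u$ or $\tau_v$, or the unlimited probe set is at capacity at $\ell$.

Condition on $E_\omega$ and the three arrival times of $\omega$. The expected buffer size at any fixed time is at most $3+2\delta n$.

Suppose that another probe $(u',v')$ was launched at $\ell-y$ and is still running at $\ell$. Then its first step lasts at least $\sigma y/(1+W)$. By (3), the probability of this, integrated over $y\ge0$, is at most
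$$\frac{2(1+W)}{\sigma\,m(u',v')}.$$
Its launch time has density at most $\delta$ if neither endpoint is in $\omega$, and at most $1$ if exactly one is. At most six probes have both endpoints in $\omega$. Since $\sum_{v'\sim u'}1/m(u',v')\le1$ for every $u'$, the expected number of running probes is $O(W(1+\delta n)/\sigma)$.

By Markov's inequality, the probe is lost with conditional probability at most $\gamma=O(W/(\sigma L))$. Using (3) again, the expected number of lost accepting probes is at most
$$\sum_\omega\delta\int_0^\infty\min\{\gamma,2e^{-rm_\omega}\}\,dr=O(\sqrt\gamma\,\delta\Sigma).$$
It suffices to take $L$ to be a large constant multiple of $W\beta^2/(\sigma\alpha^2)$. $\square$

### B.8 Proof of Lemma 2.13

Extend the first rings $\kappa$ to full Poisson clocks. Consider the process with no marks and a single reset at $\theta$. After $\theta$, this is ordinary PIVOT on $B$.

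Rings other than first rings have no effect on this process, and omitting them only shrinks $U$ and the set of relevant rings. The correctness statement of Lemma 2.8 therefore applies to our tests. Largeness below refers to the full clocks and the parameter $K'$.

Let $\kappa_T$ be the least priority in $T$. Let $I_T$ indicate that $T\subseteq B$, that $T$ is alive just before $\kappa_T$, and that its center arrives first. Given $R$ with $T\subseteq B$, the second condition has probability $3\int_\theta^\infty\Pr[T\subseteq A_t\mid R]\,dt$. It is invariant under permuting the three priorities, so the third condition removes the factor $3$. Hence
$$\mathbb E\Big[\sum_TI_T\;\Big|\;R\Big]=Y_0(B).$$

Call $T\subseteq B$ *exceptional* if $(T,\theta,\kappa_T)$ is large. Largeness is monotone in the last argument, so an exceptional $T$ has $\kappa_T>\Lambda$ or makes $(T,\theta,\Lambda)$ large. With $x=\theta\,m(T)$, Lemma 2.8 gives
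$$\Pr[T\text{ is exceptional}]\le\frac{\alpha\theta}2(e^{-x}+xe^{-x})\le\frac\alpha{m(T)}.\tag{6}$$

Let $J_T$ indicate that the test of $T$ would start and accept if its center were sampled. Define $J'_T$ in the same way on the substream $B'=\{z\in B:m(z)\le D\}$. All of $I_T,J_T,J'_T$ vanish unless $T\subseteq B$.

Suppose that $T\subseteq B$ is not exceptional. Then $m(U)<D$, so $U\subseteq B'$ and the center keeps all its later neighbors. Lemma 2.8 gives $J_T=I_T$. At a vertex with no flag on its path from the root, passing to $B'$ removes only flagged children. These are neither marked nor live, so $J'_T=I_T$ as well.

Let $Z'$ be the sum of $J'_T$ over triangles with sampled centers. By (6) and Lemma 2.3, each of
$$\mathbb E\big|\widehat Y_{\rm late}-Z'/\delta\big|\qquad\text{and}\qquad\mathbb E\big|\mathbb E[Z'/\delta\mid R]-Y_0(B)\big|$$
is at most $\frac32\alpha\,\mathrm{OPT}$.

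Given $R$, the graph on $B'$ is fixed, has degrees below $D$, and has independent priorities. A term of $Z'$ depends only on the priorities and coins within distance $K'+1$ of its triangle in this graph. It is therefore correlated with only $O_\alpha(1)$ other terms. Each term is an indicator of mean at most $\delta$, so
$$\mathrm{Var}(Z'\mid R)\le O_\alpha(\delta)\cdot|\{T:T\subseteq B\}|.$$
The last count has expectation $\sum_Te^{-\theta m(T)}\le3\,\mathrm{OPT}/(2\theta)$. By Cauchy–Schwarz, $Z'/\delta$ differs from its conditional mean by $O_\alpha(\sqrt{\mathrm{OPT}/\delta})$ in expectation. $\square$

### B.9 Proof of Theorem 3.1

Let a probe accept as soon as step 1 finds a seed. Take $\sigma=\alpha^3/8$, $\theta=\alpha\sigma/2$ and $\delta=1/n$. If $n<2/\alpha$, store the stream instead.

Now $\sum p_{uv}=\sum_\omega(1-e^{-\theta m_\omega})/m_\omega$. This falls short of $\Sigma$ by at most
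$$\sum_{(u,v)}e^{-\theta m(u,v)}\le\sum_{(u,v)}\frac1{\theta\,m(u,v)}\le\frac n\theta,$$
where the sums run over ordered similar pairs.

The proofs of (5) and Lemma 2.12 apply with $K_1$, $W$ and $\beta$ replaced by $1$, so $L=\mathrm{poly}(1/\alpha)$. Consequently, $Z/(\delta(1-2\alpha))$ estimates $\Sigma$ with expected error
$$O(\sqrt\alpha)\Sigma+O(\sqrt{n\Sigma})+n/\theta\le O(\sqrt\alpha)\Sigma+\mathrm{poly}(1/\alpha)\,n.$$
Apply Markov's inequality, shift and scale the estimate upward as in Algorithm 1, and use $\mathrm{OPT}\le\Sigma\le6\,\mathrm{OPT}$. $\square$

### B.10 Proof of Theorem 4.1

We need a form of the switching bound of Shahaf et al. (2020). We include a proof, following their information-theoretic approach, to cover our parameter range.

**Lemma B.1.** *Let $M\ge8n$. A deterministic algorithm with $s$-bit states, whose transitions may depend on the position, reads $n$ values from $[M]$. Let $\mu$ and $\nu$ be the laws of its final state under uniform sampling without and with replacement, respectively. Then*
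$$\mathrm{KL}(\mu\|\nu)\le\frac{ns\ln2}{M(\ln(M/n)-1)}.$$

*Proof.* Consider sampling without replacement. By data processing and the chain rule, each step increases the divergence by at most the expected divergence from uniform of the next value, given the current state $S$. This is zero at the first step.

After $j\ge1$ steps, let $A$ be the set of values seen, $q=j/M$, and $q_x=\Pr[x\in A\mid S]$. Given $S$, the next value is $x$ with probability $(1-q_x)/(M(1-q))$. By the $\chi^2$ bound, its divergence from uniform is at most
$$\frac{\sum_x(q_x-q)^2}{M(1-q)^2}.$$
The ratio
$$\frac{a\ln(a/q)-a+q}{(a-q)^2}=\int_0^1\frac{(1-y)\,dy}{q+y(a-q)}$$
decreases in $a$. At $a=1$, it is at least $(\ln(1/q)-1)/(1-q)^2$. Since $\sum_x(q_x-q)=0$, the divergence is at most
$$\frac{\sum_xq_x\ln(q_x/q)}{M(\ln(M/n)-1)}.$$

Apply Lemmas A.3 and A.4 to $g(A)=\prod_{x\in A}(q_x/q)$. They bound the numerator by the divergence of the law of $A$ given $S$ from the uniform law on $j$-subsets. Its expectation is $I(A;S)\le s\ln2$. Sum over the steps. $\square$

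*Proof of Theorem 4.1.* Let $M=\lfloor n^2/(6400\Delta)\rfloor$, which is at least $8n$ for small $c_0$. Give the nodes independent uniform colors and a uniformly random permutation of identifiers. Draw their values from $[M]$, either with or without replacement. Both stream distributions are exchangeable, so the order is uniform given the set of nodes.

Without replacement, $\mathrm{OPT}=0$. The output exceeds $\Delta$ with probability at most $1/3$.

With replacement, let $H$ be the number of values that appear in both colors. For the $i$th such value, choose nodes $a_i$ and $b_i$ of the first and second color. The bad triangles $\{a_i,b_i,a_{i+1}\}$ for $i<H$ share no pair, so $\mathrm{OPT}\ge H-1$.

Counting only the values that appear exactly twice gives
$$\mathbb EH\ge M\binom n2\frac1{2M^2}\Big(1-\frac1M\Big)^{n-2}\ge\frac{n^2}{16M}\ge400\Delta.$$
Deleting a node lowers $H$ by at most $1$, and at most $2H$ nodes lower it at all. Lemma A.2 gives $\mathrm{Var}\,H\le2\,\mathbb EH$. By Chebyshev's inequality, $H\ge200\Delta$ with probability at least $0.98$. The output therefore exceeds $\Delta$ with probability at least $2/3-0.02$.

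The algorithm distinguishes the two cases with advantage at least $0.3$. By averaging, we can fix its coins, the colors and the identifiers while keeping this advantage. Lemmas A.3 and B.1 then give
$$s\ge\frac{0.18\,M(\ln(M/n)-1)}{n\ln2}=\Omega\Big(\frac n\Delta\log\frac n\Delta\Big).\qquad\square$$
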